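\documentclass[letterpaper,11pt]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bt}{\mathbf{t}}

\begin{document}

\title{\bf On the probability of satisfiability with random signs on a fixed graph}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider $K$-SAT on a fixed graph or hypergraph with $N$ variables, where only the signs of the literals are random, and study the fraction $P$ of realizations that have solutions. For $K=2$ we prove that $N^{-1}\log P$ is a local quantity on every graph: the neighbourhoods of radius $r$ determine it to within $1/(r+1)$. Along locally convergent sequences with a tree as limit and uniformly integrable degrees, the rate is given exactly by the largest fixed point of the tree recursion of Krishnamurthy and Sumedha. It is negative precisely when bond percolation with parameter $1/2$ percolates on the tree. For $K=2$ on regular graphs of large girth, the same fixed point gives the probability that a variable is frozen in a satisfiable realization. For $K\ge3$ we prove that the recursion gives the rate on all regular hypergraphs of large girth whose degree is at least $70K2^K$.
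\end{abstract}

\maketitle

\section{Introduction}

An instance of $K$-satisfiability ($K$-SAT) consists of $N$ Boolean variables and $M$ clauses, each of which forbids one pattern of values on $K$ of the variables. It has two ingredients. A hypergraph records which variables occur together, and a choice of signs, called a realization, records which patterns are forbidden.

In random $K$-SAT both ingredients are random, and much is known. For $K=2$ the satisfiability threshold is at $\alpha=M/N=1$ \cite{cr}. It has also been located for prescribed degrees \cite{cfs}, its critical window has been studied in detail \cite{bbckw,window}, and the satisfiable formulas have been enumerated exactly \cite{dpr}. For $K\ge3$ the threshold was predicted by the cavity method \cite{mpz} and established for large $K$ in \cite{dss}; see \cite{thr} for recent work. The proofs make essential use of the randomness of the graph. Much less is known when the graph is given, although finite-dimensional versions were considered in \cite{sm}.

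Krishnamurthy and Sumedha \cite{ks1} fixed the graph to be a tree with frozen leaves and found an exact recursion for the fraction of realizations that have solutions. In \cite{ks2} they used its fixed point to predict the exponential rate of this fraction on a regular, locally tree-like graph without a surface. There are two obstacles to a proof. The surface of a tree contains a finite fraction of its variables, so a graph cannot be cut into trees at negligible cost. Moreover, a formula on a tree with free leaves is always satisfiable. On a graph of large girth, therefore, no contradiction is visible in any bounded neighbourhood.

In this paper we prove the prediction for $K=2$ at every degree, and for every $K\ge3$ at degrees of at least $70K2^K$. (The threshold degree is of order $K2^K$.) No randomness or expansion of the graph is assumed. For $K=2$ the result is a special case of a theorem on arbitrary graphs, which says that the rate is determined by local statistics. We also locate the transition on general sparse graphs, and identify the fixed point with the frozen fraction on regular graphs of large girth.

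The main step for $K=2$ is an identity which expresses the probability of satisfiability as the partition function of a hard-core gas with negative activities. Gases of this kind govern the Lov\'asz local lemma \cite{shearer,ss}. The closest earlier result is the generating function of \cite{dpr} for formulas on the complete graph, in which strongly connected components already carry the weight $-1/2$ that appears below. The series we obtain for the rate is analogous to Lyons' formula for the number of spanning trees \cite{lyons}.

The paper is organized as follows. Section \ref{sec:model} defines the model and states the results. In Section \ref{sec:exp} we expand around the first moment, and in Section \ref{sec:tree} we sum this expansion on trees. Section \ref{sec:2sat} treats 2-SAT on an arbitrary graph, and Section \ref{sec:fp} contains the fixed point analysis. Section \ref{sec:K} deals with $K\ge3$, and Section \ref{sec:sum} discusses what remains open.

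\section{The Model}
\label{sec:model}

Let $H$ be a hypergraph on a set $V$ of $N$ variables, with $M$ clauses of $K\ge2$ distinct variables each. Several clauses may involve the same variables. For $K=2$ we write $G$ for $H$ and call the clauses edges. Each clause independently forbids a uniformly random one of its $2^K$ patterns, and $P(H)$ is the probability that a solution exists. The mean number of solutions is $\langle Z\rangle=2^N(1-2^{-K})^M$.

In a satisfiable realization a variable is \emph{frozen} if it has the same value in all solutions, and \emph{free} otherwise. The girth $g$ is the least number of clauses on a cycle of the factor graph. Two variables are neighbours if they share a clause. Two sets of variables \emph{touch} if they intersect or some clause meets both. We write $m(C)$ for the number of clauses meeting a set $C$, and $\sigma^A$ for the assignment $\sigma$ with the variables in $A$ flipped.

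For graphs we write $G_n\to(G,o)$ if two conditions hold. First, for each $r$, the ball of radius $r$ about a uniform vertex of $G_n$ converges in law to that of the random locally finite rooted graph $(G,o)$ \cite{bs}. Second, the mean degrees converge to $\E\deg o<\infty$; equivalently, the degrees are uniformly integrable. The limit obeys the mass transport principle, which has two standard consequences \cite{al}. An invariantly defined set of vertices that is non-empty with positive probability contains the root with positive probability. If $G$ is infinite, such a set is almost surely empty or infinite.

On a locally finite tree, with variables $u,w$ and clauses $a,b$, consider the recursion
\begin{equation}
\label{eq:rec}
Q_{u\to a}=\frac{1-R_{u\to a}}{2-R_{u\to a}},\qquad
R_{u\to a}=t\prod_{b\ni u,\,b\ne a}\frac{1-q_{b\to u}}{1-q_{b\to u}/2},\qquad
q_{b\to u}=\prod_{w\in b\setminus u}Q_{w\to b}.
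\end{equation}
At $t=1$ this is the recursion of \cite{ks1}. For $0\le t\le1$ it is monotone, so iteration from the frozen boundary condition $Q=1/2$ converges to the largest solution with values in $[0,1/2]$. We always use this solution. Define $R_u$ like $R_{u\to a}$, but with the product over all $b\ni u$, and put
\begin{gather}
D_u=2\prod_{a\ni u}(1-q_{a\to u}/2)-t\prod_{a\ni u}(1-q_{a\to u}),\qquad
\pi_a=\prod_{u\in a}Q_{u\to a},\nonumber\\
\beta(t)=\E\Big[\log D_o-\frac{K-1}{K}\sum_{a\ni o}\log(1-\pi_a)\Big].
\label{eq:beta}
\end{gather}
On the regular tree of degree $d+1$ all the messages at $t=1$ have a common value $Q$, and $\beta(1)$ becomes the rate predicted in \cite{ks2},
\begin{equation}
\Sigma_{K,d}=\log\Big[2\big(1-\tfrac12Q^{K-1}\big)^{d+1}-\big(1-Q^{K-1}\big)^{d+1}\Big]
-\frac{(K-1)(d+1)}{K}\log(1-Q^K).
\end{equation}

\begin{theorem}
\label{th:local}
Let $K=2$. There are numbers $f_k(G,v)\ge0$, depending only on the ball of radius $k$ about $v$, such that for every finite graph $G$
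\begin{equation}
\label{eq:main}
\log P(G)=\log\langle Z\rangle-\sum_{v}\sum_{k\ge1}\frac{f_k(G,v)}{k},\qquad
\sum_{k\ge1}f_k(G,v)=\Pr(v\text{ is free}\mid\text{satisfiable}).
\end{equation}
Hence truncation at $k=r$ changes $N^{-1}\log P(G)$ by at most $1/(r+1)$. If $G_n\to(G,o)$, then
\begin{equation}
\label{eq:phi}
\frac{\log P(G_n)}{N_n}\longrightarrow
\varphi=\log2-\frac{\E\deg o}{2}\log\frac43-\sum_{k\ge1}\frac{\E f_k(G,o)}{k}.
\end{equation}
\end{theorem}

\begin{theorem}
\label{th:tree}
Let $K=2$.

(a) If $G_n\to(G,o)$ and $G$ is almost surely a tree, then $\varphi=\beta(1)$.

(b) Every $(d+1)$-regular graph of girth $g$ satisfies $|N^{-1}\log P(G)-\Sigma_{2,d}|\le1/g$.

(c) Let $G_n\to(G,o)$, where $G$ is almost surely infinite or almost surely a tree. Then $\varphi=0$ if and only if $G$ is almost surely a tree on which bond percolation with parameter $1/2$ has no infinite cluster.
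\end{theorem}

\begin{theorem}
\label{th:frozen}
Let $K=2$ and fix $d\ge1$. As $g\to\infty$, uniformly over $(d+1)$-regular graphs of girth $g$ and their vertices $v$,
\[
\Pr(v\text{ is free}\mid\text{satisfiable})\longrightarrow
\frac{(1-Q)^{d+1}}{2(1-Q/2)^{d+1}-(1-Q)^{d+1}}.
\]
\end{theorem}

\begin{theorem}
\label{th:K}
Let $K\ge3$ and $d+1\ge70K2^K$. Every $(d+1)$-regular hypergraph of girth $g$ satisfies
\[
|N^{-1}\log P(H)-\Sigma_{K,d}|\le5\cdot2^{-g}.
\]
\end{theorem}

For example, for 2-SAT on any sequence of $4$-regular graphs with growing girth, the rate is about $-0.0299$. In a satisfiable realization each variable is frozen with limiting probability about $0.725$.

\section{An expansion around the first moment}
\label{sec:exp}

For $C\subset V$, fix the variables outside $C$, and let $P_C$ be the probability that the clauses meeting $C$ can then be satisfied. Since the signs are uniform, $P_C$ does not depend on the fixed values. It depends only on the intersections of the clauses with $C$. Put
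\begin{equation}
\label{eq:Y}
Y(C)=2^{-|C|}(1-2^{-K})^{-m(C)}P_C>0.
\end{equation}
Then $Y(\emptyset)=1$, and
\begin{equation}
\label{eq:ends}
Y(V)=\frac{P(H)}{\langle Z\rangle},\qquad
\frac{Y(V\setminus v)}{Y(V)}=1+\Pr(v\text{ is free}\mid\text{satisfiable}).
\end{equation}
The second identity holds because $2P_{V\setminus v}$ is the mean number of values that $v$ takes in solutions.

Now place each variable $v$ in $C$ independently with probability $t_v$, and let $\Xi(\bt)$ be the average of $Y(C)$. With $\bt^B=\prod_{v\in B}t_v$,
\begin{equation}
\label{eq:Xi}
\Xi(\bt)=\sum_{B\subset V}z(B)\,\bt^B,\qquad
z(B)=\sum_{C\subset B}(-1)^{|B\setminus C|}Y(C).
\end{equation}
The function $Y$ factorizes over connected components, and therefore so does $z$. Thus $\Xi$ is the partition function of a polymer gas. The polymers are the non-empty connected sets $B$, their activities are $z(B)\bt^B$, and two polymers may not touch.

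Write $\Xi(t)$ when all $t_v$ equal $t$. Then $\Xi(0)=1$, $\Xi(1)=P(H)/\langle Z\rangle$, and $\Xi(t)>0$ on $[0,1]$. Since $\Xi$ is affine in $t_v$, we may define formal power series by
\begin{equation}
\label{eq:f}
f_v(t)=\sum_{k\ge1}f_k(H,v)t^k=-t_v\frac{\partial\log\Xi}{\partial t_v}
=\frac{\Xi|_{t_v=0}}{\Xi}-1,
\end{equation}
where all remaining parameters are finally set to $t$. It follows that
\begin{equation}
\label{eq:log}
\log\Xi(t)=-\sum_v\sum_{k\ge1}f_k(H,v)\frac{t^k}{k}.
\end{equation}

These coefficients are local, by a standard argument (compare \cite{cf}). The coefficient in $\log\Xi(\bt)$ of a monomial with support $C$ can be computed with $t_u=0$ outside $C$. By factorization it vanishes unless $C$ is connected. So $f_k(H,v)$ depends only on the connected sets of at most $k$ variables containing $v$, and on how the clauses intersect them. In particular it is determined by the ball of radius $k$, and is defined on infinite locally finite hypergraphs too.

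A connected set of fewer than $g$ variables forms a tree together with the clauses that meet it, and lifts uniquely to the universal cover once a root is chosen. Hence, if $H$ is regular and $k<g$, the coefficient $f_k(H,v)$ has the same value as on the regular tree. The difficulty is to control the remaining terms at $t=1$, uniformly in $H$.

\section{Recursion relations on the tree}
\label{sec:tree}

Each generation in Eq.~\eqref{eq:rec} carries a factor $t$, so the recursion has a unique solution in formal power series.

\begin{lemma}
\label{lem:tree}
On a locally finite tree, $f_o(t)=R_o/(2-R_o)$ as formal power series.
\end{lemma}

\begin{proof}
Set $t_u=0$ outside a ball $W$ about $o$. Up to a constant, $\Xi$ is the probability that the clauses meeting $W$ are satisfiable in the following weighted ensemble. Each $u\in W$ is left unassigned with weight $t_u$, and is fixed to a uniform random value with weight $2(1-t_u)$. Variables outside $W$ are fixed to uniform random values.

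Let $Q_{u\to a}$ be the weight of the event that the subtree at $u$ is satisfiable and forces $u$ to a specified value, divided by the weight of the event that it is satisfiable. Condition on satisfiability of the subtrees below $u$. A clause $b$ below $u$ then forces $u$ with probability $q_{b\to u}$, to a uniform value, independently for different $b$.

A given value of $u$ is therefore allowed with probability $X=\prod_b(1-q_{b\to u}/2)$, and both values are allowed with probability $X'=\prod_b(1-q_{b\to u})$. The weight of satisfiability is
\[
t_u(2X-X')+2(1-t_u)X=2X-t_uX',
\]
and the weight of forcing a specified value is
\[
t_u(X-X')+(1-t_u)X=X-t_uX'.
\]
Their ratio gives Eq.~\eqref{eq:rec}. At the root, $\Xi$ is $2-R_o$ times a factor independent of $t_o$, and $R_o$ is proportional to $t_o$. Apply Eq.~\eqref{eq:f} and let $W$ grow.
\end{proof}

Next we differentiate $\beta$, as is usual for Bethe functionals \cite{dms}. Let $D_{u\to a}$ be $D_u$ with the clause $a$ omitted. Then $D_u=D_{u\to a}(1-q_{a\to u}Q_{u\to a})$, so that
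\begin{equation}
\label{eq:grad}
\frac{\partial\log D_u}{\partial q_{a\to u}}=-\frac{Q_{u\to a}}{1-q_{a\to u}Q_{u\to a}}=-\frac{Q_{u\to a}}{1-\pi_a}.
\end{equation}
With primes denoting derivatives in $t$, we also have $\sum_{u\in a}Q_{u\to a}q'_{a\to u}=(K-1)\pi_a'$. The terms of $\beta'$ that come from the variation of the messages therefore cancel. On the regular tree this follows by symmetry, and on a local limit by mass transport. Only the explicit dependence of $D_o$ on $t$ remains:
\begin{equation}
\label{eq:dbeta}
t\beta'(t)=-\E\frac{R_o}{2-R_o},\qquad
\beta(0)=\log2+\frac{\E\deg o}{K}\log(1-2^{-K}).
\end{equation}
We check differentiability in each case where this is used.

\section{Exact formula for 2-SAT on an arbitrary graph}
\label{sec:2sat}

\subsection{The activities}

For a connected set $B$, let $e(B)$ be the number of edges inside $B$, and put $n(B)=e(B)-|B|+1$. Let $T_B$ be the Tutte polynomial of the induced graph. The value $T_B(0,2)$ counts its strongly connected orientations \cite{lv}, and equals $1$ for a single vertex.

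\begin{lemma}
\label{lem:act}
For $K=2$ and connected $B$ we have $z(B)=-w(B)$, where
\begin{equation}
\label{eq:w}
w(B)=\tfrac12\,T_B(0,2)\,3^{-e(B)}\big(\tfrac23\big)^{m(B)-e(B)}
=2^{-|B|-n(B)}\,T_B(0,2)\big(\tfrac23\big)^{m(B)}\ge0.
\end{equation}
\end{lemma}

\begin{proof}
Fix $C$, the values outside $C$, and a realization of the clauses meeting $C$. Given a solution $\sigma$, orient each edge with exactly one true literal away from the variable of that literal. Call the other edges double. For $A\subset C$, the assignment $\sigma^A$ is a solution if and only if no arc leaves $A$ and no double edge lies inside $A$.

Call a minimal non-empty set with this property a \emph{block} of $\sigma$. Every such set $A$ contains a strongly connected component which no arc leaves. So the blocks are exactly the strongly connected subsets of $C$ with no outgoing arc and no internal double edge. We claim that
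\begin{equation}
\label{eq:euler}
\sum_{\sigma\ \text{solution}}\ \sum_{\mathcal B}\big(-\tfrac12\big)^{|\mathcal B|}
=\mathbf 1\{\text{a solution exists}\},
\end{equation}
where $\mathcal B$ runs over families of pairwise non-touching blocks of $\sigma$, including the empty family.

Suppose that a solution $\sigma_*$ exists. If $B$ is a block of $\sigma$ and $\sigma^A$ is a solution, strong connectivity gives $B\subset A$ or $B\cap A=\emptyset$. Hence any two solutions differ on all of $B$ or on none of it, and different blocks of $\sigma$ are disjoint.

Flipping any subfamily of $\mathcal B$ now gives a solution of which the members of $\mathcal B$ are again blocks. Exactly one of these $2^{|\mathcal B|}$ solutions differs from $\sigma_*$ on every member of $\mathcal B$. The left side of Eq.~\eqref{eq:euler} is thus $\sum_\sigma\sum_{\mathcal B}(-1)^{|\mathcal B|}$, where the blocks must now lie in the set $A(\sigma)$ on which $\sigma$ and $\sigma_*$ differ.

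Different blocks inside $A(\sigma)$ never touch. An edge between them cannot be an arc, since no arc leaves a block, and cannot be double, since it lies inside $A(\sigma)$. The inner sum therefore vanishes unless $A(\sigma)$ contains no block, that is, unless $\sigma=\sigma_*$. This proves the claim.

Now average over realizations. Given that $\sigma$ is a solution, each edge is independently double or oriented in either direction, with probability $1/3$ for each. So $B$ is a block with probability $2w(B)$, independently for non-touching sets. By Eq.~\eqref{eq:Y},
\[
Y(C)=\sum_{\mathcal B}\prod_{B\in\mathcal B}(-w(B)),
\]
summed over families of non-touching connected subsets of $C$. M\"obius inversion completes the proof.
\end{proof}

Equation \eqref{eq:euler} is a form of the Euler relation for median graphs \cite{skr}. Alternating sums over subcubes were used to count clusters of solutions in \cite{kss}.

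\subsection{Convergence of the series}

We use the alternating sign property of the Mayer series \cite[Prop.~2.8]{ss}. For a finite hard-core gas with activities $-x_B$, it says that $-\log\Xi$ is a formal power series in the $x_B$ with non-negative coefficients.

\begin{lemma}
\label{lem:pos}
Give the polymers arbitrary activities $-x_B\bt^B$ with $x_B\ge0$, and define $f_v$ by Eq.~\eqref{eq:f}. Each coefficient of $f_v$ is a polynomial in the $x_B$ with non-negative coefficients. If $\Xi(t)>0$ for $0\le t\le t_0$, then the series $f_v(t_0)$ converges to $\Xi|_{t_v=0}/\Xi-1$, evaluated at $t_0$.
\end{lemma}

\begin{proof}
The first statement is the sign property. By Pringsheim's theorem, the radius of convergence of $-\log\Xi(t)$, if finite, is a singular point and hence a zero of the polynomial $\Xi$. So this radius exceeds $t_0$, and $\Xi$ has no complex zero in $|t|\le t_0$.
\end{proof}

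\begin{proof}[Proof of Theorem \ref{th:local}]
By Lemma \ref{lem:act} and the positivity of $\Xi$ on $[0,1]$, Lemma \ref{lem:pos} applies with $x=w$ and $t_0=1$. Equations \eqref{eq:ends} and \eqref{eq:log} then give Eq.~\eqref{eq:main}. In particular $\sum_kf_k\le1$, so that
\[
0\le\sum_{k>r}\frac{f_k(G,v)}{k}\le\frac1{r+1}.
\]
These bounds pass to infinite graphs, because any finite number of coefficients can be computed in a finite ball. Each $f_k$ is a bounded local function, so its average over the vertices of $G_n$ converges to $\E f_k(G,o)$. Letting $r\to\infty$ gives Eq.~\eqref{eq:phi}.
\end{proof}

\section{Fixed point analysis}
\label{sec:fp}

In this section $K=2$, and we label messages by directed edges. The recursion becomes
\begin{equation}
\label{eq:rec2}
R_{u\to v}=t\prod_{w\sim u,\,w\ne v}\frac{2}{3-R_{w\to u}}.
\end{equation}

\subsection{The rate}

The iterates of Eq.~\eqref{eq:rec2} from $R=0$ are power series with non-negative coefficients. They increase coefficientwise to the formal solution, and are at most $1$ on $[0,1]$. So the formal solution converges on $[0,1]$ to the solution chosen in Section \ref{sec:model}. It is continuous there, and $0\le R'\le1/(1-t)$ for $t<1$.

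The integrand in Eq.~\eqref{eq:beta} is bounded by a constant times $1+\deg o$. The same holds for its derivative when $t$ is bounded away from $1$. Hence $\beta$ is continuous on $[0,1]$, and Eq.~\eqref{eq:dbeta} holds on $(0,1)$. By Lemma \ref{lem:tree},
\[
\beta(1)=\beta(0)-\sum_{k\ge1}\frac{\E f_k(G,o)}{k}=\varphi.
\]
This proves Theorem \ref{th:tree}(a). For (b), the series for the graph and for the regular tree agree in all terms with $k<g$, and both remainders lie in $[0,1/g]$.

\subsection{Location of the transition}

We now prove Theorem \ref{th:tree}(c), beginning with trees. Take $t=1$. Let $\theta_{u\to v}$ be the probability that percolation with parameter $1/2$ joins $u$ to infinity without using $v$. We claim that
\begin{equation}
\label{eq:perc}
\theta_{u\to v}/3\le Q_{u\to v}\le\theta_{u\to v}/2.
\end{equation}
The recursion obtains $Q_{u\to v}$ by combining the numbers $Q_{w\to u}/2$ through the associative operation
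\[
x\oplus y=\frac{x+y-3xy}{1-2xy},
\]
under which $(1-2x)/(1-x)$ is multiplicative. This operation is increasing on $[0,1/2]^2$, where it satisfies
\[
x+y-3xy\le x\oplus y\le x+y-2xy.
\]
On the other hand, $1-\theta_{u\to v}=\prod_w(1-\theta_{w\to u}/2)$. So $\theta_{u\to v}/c$ is obtained by combining the numbers $\theta_{w\to u}/(2c)$ through the operation $x+y-cxy$. Induction on the depth, starting from $Q=1/2$ and $\theta=1$, gives Eq.~\eqref{eq:perc}.

If there is almost surely no infinite cluster, all messages $Q$ vanish, and $\beta(1)=0$.

Otherwise some message is positive with positive probability. A positive message with only one positive input equals half that input. As messages are bounded, this cannot continue for ever along a ray. So some vertex has two positive incoming messages, and some edge has positive messages in both directions. With positive probability such an edge is at the root.

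Put $R^s=R+s(1-R)$ on every directed edge, for $0\le s\le1$, and let $Q^s$ be the corresponding messages. Let $b(s)$ be the right side of Eq.~\eqref{eq:beta} evaluated at $Q^s$. Then $b(0)=\beta(1)$ and $b(1)=0$. Let $\tilde Q^s$ be the result of applying the recursion once to $Q^s$.

The right side of Eq.~\eqref{eq:rec2} is convex in $s$ and agrees with $R^s_{u\to v}$ at both ends. It is strictly convex if $Q_{u\to v}>0$. Hence $\tilde Q^s\ge Q^s$, with strict inequality for $0<s<1$ wherever $Q>0$. The calculation of Eq.~\eqref{eq:grad} and mass transport give
\[
b'(s)=\E\sum_{u\sim o}\Big[\frac{Q^s_{o\to u}}{1-Q^s_{o\to u}Q^s_{u\to o}}
-\frac{\tilde Q^s_{o\to u}}{1-\tilde Q^s_{o\to u}Q^s_{u\to o}}\Big]\frac{dQ^s_{u\to o}}{ds}.
\]
Both factors in each term are non-positive. Both are negative on an edge with positive messages in both directions. So $b'>0$ on $(0,1)$, and $\beta(1)<0$.

Finally, suppose that $G$ is infinite and has a cycle with positive probability. For some $\ell$, with positive probability, infinitely many vertices lie on cycles of length at most $\ell$. Then $G$ contains two disjoint cycles joined by a path. This subgraph has an unsatisfiable realization, in which the cycles force the two ends of the path to values that the path forbids.

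There are thus constants $r,L,c>0$ such that, for large $n$, at least $cN_n$ vertices have such a subgraph within distance $r$ and at most $L$ vertices within distance $2r$. A greedy choice gives $cN_n/L$ disjoint subgraphs, each unsatisfiable with probability at least $4^{-L-1}$. These events are independent, so $\varphi<0$. This completes the proof of Theorem \ref{th:tree}.

\subsection{Frozen variables}

The limit claimed in Theorem \ref{th:frozen} is $R_o/(2-R_o)$, which is the sum of the $f_k$ on the regular tree. By Eq.~\eqref{eq:main} it suffices to prove that $\sum_{k\ge g}f_k(G,v)\to0$ uniformly. For $d\le2$ we have $Q=0$. The coefficients on the tree then sum to $1$, and the claim follows from $\sum_kf_k(G,v)\le1$.

Let $d\ge3$. Use the weights $x_B=\lambda^{n(B)}w(B)$ in Lemma \ref{lem:pos}, and write the resulting series $f_v$ as $\sum f_{k,n}t^k\lambda^n$. Here $f_{k,n}\ge0$ and $\sum_nf_{k,n}=f_k(G,v)$. We shall find $t_0>1$ and $0<\lambda_0<1$, depending only on $d$, such that for large $g$
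\begin{equation}
\label{eq:two}
\sum_{k,n}f_{k,n}\big(\tfrac32\big)^n\le1,\qquad
\sum_{k,n}f_{k,n}t_0^k\lambda_0^n\le1.
\end{equation}
Choose $0<\kappa<1$ with $\lambda_0^\kappa(3/2)^{1-\kappa}=1$. H\"older's inequality then gives $\sum_kf_k(G,v)t_0^{\kappa k}\le1$, which proves the theorem.

\emph{The first bound.} The polynomial $T_B(0,y)$ has non-negative coefficients and degree at most $n(B)$. By Eq.~\eqref{eq:w},
\[
\big(\tfrac32\big)^{n(B)}w(B)\le\hat w(B):=2^{-|B|}\,T_B\big(0,\tfrac32\big)\big(\tfrac23\big)^{m(B)}.
\]
The gas with weights $\hat w$ is a random cluster model. Its partition function is
\begin{equation}
\label{eq:rc}
\hat\Xi(\bt)=\big(\tfrac23\big)^M\sum_{F}2^{-|F|}\prod_{U}\big(1-\tfrac12\bt^U\big),
\end{equation}
where $F$ runs over sets of edges and $U$ over the components of $(V,F)$.

To see this, expand the product, and let $S$ be the union of the components in which the second term is chosen (a similar splitting is used in \cite{bbc}). No edge of $F$ leaves $S$, and the edges that avoid $S$ contribute $(3/2)^{M-m(S)}$. Each connected component $B$ of $S$ contributes
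\[
\bt^B\sum_{F\ \text{inside}\ B}2^{-|F|}\big(-\tfrac12\big)^{c(F)}=-\bt^B\,2^{-|B|}\,T_B\big(0,\tfrac32\big),
\]
where $c(F)$ counts the components of $(B,F)$. This is the subgraph expansion of the Tutte polynomial, and Eq.~\eqref{eq:rc} follows.

Equation \eqref{eq:rc} shows that $\hat\Xi(t)>0$ on $[0,1]$, and that at $t=1$ setting $t_v=0$ exactly doubles $\hat\Xi$. By Lemma \ref{lem:pos} the series $f_v(1)$ with weights $\hat w$ sums to $1$. Monotonicity in the weights gives the first bound in Eq.~\eqref{eq:two}.

\emph{The second bound.} Let $R<1$ be the smallest solution of $R=(2/(3-R))^d$ in $[0,1]$. Bernoulli's inequality gives $1/R>1+d(1-R)/2$, that is, $dR<2$. Choose $R_1\in(R,1)$ with $dR_1<2$, and put $\rho=3/(3-R_1)$. Strict convexity gives $(2\rho/3)^d<R_1$. So there is $t_0>1$ with
\[
y:=\tfrac12t_0(2\rho/3)^d<R_1/2<1/d.
\]

We first choose $\lambda_0$ so that, for large $g$,
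\begin{equation}
\label{eq:cyc}
\sum_{B\ni v}y^{|B|}\lambda_0^{n(B)}T_B(0,2)\le R_1/2.
\end{equation}
The singleton contributes $y$. Any other $B$ with $T_B(0,2)>0$ has minimum degree at least two, so $|B|\ge g$. Its edges split into at most $3n(B)$ paths or cycles through vertices of degree two, each of which must be oriented consistently. Hence $T_B(0,2)\le8^{n(B)}$. Also, a spanning tree of $B$ has at most $2n(B)$ leaves.

With $\epsilon=\sqrt{8\lambda_0}\le1$, these sets therefore contribute at most the sum of $y^{\text{size}}\epsilon^{\text{leaves}}$ over subtrees of size at least $g$ rooted at $v$, where the root is not counted as a leaf. Fix $y_1\in(y,1/d)$. With $y_1$ in place of $y$, the sum over one branch is bounded by iterating
\[
h\mapsto y_1\big(\epsilon+(1+h)^d-1\big)
\]
from $0$. As $dy_1<1$, the iterates stay bounded if $\epsilon$ is small. The contribution is then $O((y/y_1)^g)$, which proves Eq.~\eqref{eq:cyc}.

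For $0\le t\le t_0$, let $\Xi_C$ be the partition function with $\lambda=\lambda_0$ and polymers restricted to $C$. We show by induction on $|C|$ that $\Xi_C>0$ and $\Xi_{C\setminus v}\le2\Xi_C$ for $v\in C$, and that $\Xi_{C\setminus v}\le\rho\,\Xi_C$ if $v$ has a neighbour outside $C$. If $B^+$ denotes $B$ together with its neighbours, then
\[
\Xi_C=\Xi_{C\setminus v}-\sum_{v\in B\subset C}t^{|B|}\lambda_0^{n(B)}w(B)\,\Xi_{C\setminus B^+}.
\]
Starting from $C\setminus v$, delete the other vertices of $B^+\cap C$ in an order in which each has a neighbour already deleted. There are at most $m(B)$ of them, and at most $m(B)-1$ if $v$ has a neighbour outside $C$. By induction each deletion multiplies the partition function by at most $\rho$. Since $m(B)-1=d|B|-n(B)$,
\[
t^{|B|}\lambda_0^{n(B)}w(B)\rho^{m(B)-1}\le\tfrac23\,y^{|B|}\lambda_0^{n(B)}T_B(0,2).
\]
By Eq.~\eqref{eq:cyc}, the ratio $\Xi_C/\Xi_{C\setminus v}$ is at least $1-R_1/3=1/\rho$ if $v$ has a neighbour outside $C$. In all cases it is at least $1-\rho R_1/3\ge1/2$. This completes the induction.

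Lemma \ref{lem:pos} now gives the second bound in Eq.~\eqref{eq:two}, and Theorem \ref{th:frozen} is proved.

\section{The rate for arbitrary $K$}
\label{sec:K}

We now prove Theorem \ref{th:K}. In place of a sign property we use bounds on the size of the activities. Put
\[
\Delta=d+1,\qquad p=\frac1{2^K-1},\qquad\gamma=\frac{p\Delta}{K}\ge70.
\]

\subsection{Counting connected sets}

\begin{lemma}
\label{lem:count}
Let $\xi(B)=(20e)^{|B|}e^{-p\,m(B)/2}$. For every $v$, the sum of $\xi(B)$ over connected sets $B\ni v$ is at most $1/(K\Delta)$.
\end{lemma}

\begin{proof}
We use a container argument in the manner of \cite{sap}. Put $s(B)=Km(B)/\Delta$. Then $s(B)\ge\max(|B|,K)$, and $\xi(B)\le e^{(4-\gamma/2)s(B)}$.

Suppose that $s(B)\le s$. Start from $B_0=\{v\}$, and keep adding a variable of $B$ more than half of whose clauses miss the current $B_0$, for as long as one exists. At the end $|B_0|\le2m(B)/\Delta\le2s/K$. Every variable of $B$ then has at least $\Delta/2$ clauses meeting $B_0$. At most $2s$ variables of $H$ have this property, so $B_0$ leaves at most $4^s$ choices for $B$.

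The set $B_0$ is connected in the graph which joins variables at distance at most three. That graph has degree at most $(K\Delta)^3$, so there are at most $(e(K\Delta)^3)^{2s/K}$ choices for $B_0$. Since $K\Delta\le\gamma K^22^K$ and $K\ge3$,
\begin{equation}
\label{eq:KD}
K^{-1}\log(K\Delta)\le1.43+\tfrac13\log\gamma.
\end{equation}
The number of sets with $s(B)\le s$ is therefore at most $e^{(11+2\log\gamma)s}$.

Group the sets according to $j\le s(B)<j+1$, where $j\ge K$, and use $j+1\le4j/3$. The sum is at most $\sum_{j\ge K}e^{-\eta j}$, where, because $\gamma\ge70$,
\[
\eta=\gamma/2-4-\tfrac43(11+2\log\gamma)\ge2+\tfrac13\log\gamma.
\]
By Eq.~\eqref{eq:KD} this is at most $2e^{-\eta K}\le1/(K\Delta)$.
\end{proof}

\subsection{Removing the large flips}

Choose $\sigma$ uniformly, and choose the realization conditionally on $\sigma$ being a solution. Let $L_a$ be the set of variables whose literals in the clause $a$ are true. These are uniform non-empty subsets of the clauses, independent of each other and of $\sigma$. The assignment $\sigma^A$ is a solution if and only if $L_a\ne A\cap a$ for every $a$. This has probability $(1-p)^{m(A)}$.

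Let $E_A$ be the event that $\sigma^A$ is a solution and precedes $\sigma$ lexicographically. A satisfiable formula has exactly one first solution (compare \cite{kkks}), so
\[
Y(C)=\Pr(\text{no }E_A\text{ occurs with }A\subset C\text{ connected}).
\]
Connected sets suffice, because $E_A$ implies $E_{A'}$ for the component $A'$ containing the first variable of $A$.

Define $Y_g(C)$ in the same way, using only sets with $|A|<g$. The event $E_A$ depends only on $\sigma|_A$ and on the $L_a$ with $a$ meeting $A$. So $Y_g$ also factorizes over components, and Eq.~\eqref{eq:Xi} defines a polymer gas $\Xi_g$ with activities $z_g$. Since $Y_g(C)=Y(C)$ for $|C|<g$, the series $\log\Xi_g(t)$ and $\log\Xi(t)$ agree below order $g$.

We apply the local lemma \cite[Lemma 5.1.1 and its proof]{as} in the following form. If $\Pr(E_A)\le x_A\prod_{A'}(1-x_{A'})$ for every $A$, with the product over sets touching $A$, then $E_A$ has probability at most $x_A$ given that any chosen collection of the other events fails.

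Take $x_A=2^{-|A|}\xi(A)$. A set touching $A$ contains one of at most $K\Delta|A|$ variables. By Lemma \ref{lem:count}, $\sum_{A'}x_{A'}\le|A|/2$, so the product is at least $e^{-|A|}$ and the hypothesis holds. Consequently
\begin{equation}
\label{eq:lll}
1\ge\frac{\Xi(1)}{\Xi_g(1)}\ge\prod_{|A|\ge g}(1-x_A)\ge\exp(-2^{-g}N).
\end{equation}

\subsection{Bounding the activities}

Say that the clause $a$ \emph{supports} $v$ if $L_a=\{v\}$. Call $B$ \emph{peelable} if it can be ordered so that every clause supporting a variable of $B$ contains an earlier variable of $B$. This is a version of the whitening process studied in \cite{mmw}. A union of peelable sets is peelable, by concatenating the orders and dropping repetitions.

If $\sigma^A$ is a solution and $|A|<g$, then $A$ is peelable. Otherwise greedy peeling stops at a non-empty set $A'\subset A$ in which every $v$ has a supporting clause that avoids $A\setminus A'$. This clause is satisfied by $\sigma^A$, so it contains a second variable of $A'$. Following these clauses produces a cycle with at most $|A|$ clauses, which is impossible.

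\begin{lemma}
\label{lem:peel}
For every set $B$, $\Pr(B\text{ is peelable})\le5^{|B|}e^{-p\,m(B)/2}$.
\end{lemma}

\begin{proof}
Begin with all clauses meeting $B$. Call $v\in B$ ready when no remaining clause supports it. Repeatedly delete the first remaining clause, in a fixed order, that contains a ready variable. If $B$ is peelable, all its variables become ready and all the clauses are deleted.

Let $j_v$ be the number of remaining clauses containing $v$ when $v$ becomes ready. Each deleted clause is counted in some $j_v$, so $\sum_vj_v\ge m(B)$. The vector $(j_v)$ determines the whole run, because $v$ is ready exactly when its remaining degree is at most $j_v$. For each $v$ it therefore specifies $j_v$ clauses that do not support $v$. If $j_v<\Delta$, it also specifies one clause that does support $v$, namely the clause whose deletion made $v$ ready.

Consider a clause that is required not to support $i$ given variables. If this is its only requirement, the probability is $1-ip\le e^{-ip}$. If it must also support a given variable, the probability is at most $p\le pe^{Kp}e^{-ip}$. It cannot support two variables. By independence, the vector $(j_v)$ occurs with probability at most
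\[
\prod_{v\in B}e^{-pj_v}\prod_{v:\,j_v<\Delta}pe^{Kp}.
\]
Multiply by $\exp[p(\sum_vj_v-m(B))/2]\ge1$ and sum over all vectors. The result is at most
\[
e^{-p\,m(B)/2}\Big(1+\frac{pe^{Kp}}{1-e^{-p/2}}\Big)^{|B|}.
\]
Since $p\le1/7$ and $Kp\le3/7$, the bracket is at most $1+(2+p)e^{3/7}<5$.
\end{proof}

By definition,
\[
z_g(B)=\E\sum_{C\subset B}(-1)^{|B\setminus C|}\,\mathbf 1\{\text{no }E_A\text{ occurs with }A\subset C\text{ connected},\ |A|<g\}.
\]
If some $v\in B$ belongs to none of the sets $A\subset B$ whose events occur, the terms $C$ and $C\cup\{v\}$ cancel. Otherwise $B$ is a union of peelable sets. Lemma \ref{lem:peel} thus gives
\begin{equation}
\label{eq:zg}
|z_g(B)|\le10^{|B|}e^{-p\,m(B)/2}.
\end{equation}

\subsection{Comparison with the tree}

We use the Koteck\'y--Preiss theorem \cite{kp}. Suppose that activities $\zeta$ satisfy $\sum_{B'}|\zeta(B')|e^{|B'|}\le|B|$ for every polymer $B$, with the sum over polymers touching $B$. Then the cluster expansion of the logarithm of the partition function converges, and the clusters touching $B$ contribute at most $|B|$ in total absolute value.

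By Eq.~\eqref{eq:zg} and Lemma \ref{lem:count}, the hypothesis holds for $\zeta(B)=z_g(B)t^{|B|}$ when $|t|\le2$. Summing the conclusion over singletons gives $|\log\Xi_g(t)|\le N$ on this disc. Hence the $k$th Taylor coefficient of $N^{-1}\log\Xi_g$ is at most $2^{-k}$ in absolute value.

On the regular tree the recursion is $R\mapsto t\,h(R)^d$, where
\[
h=\frac{1-q}{1-q/2},\qquad q=2^{1-K}\Big(1-\frac{R}{2-R}\Big)^{K-1}.
\]
For complex $|R|\le1/(4K)$ we have $|2^{K-1}q-1|\le e^{1/4}-1<0.3$. As $K\ge3$, it follows that $|1-q/2|\le1$ and
\[
|h|^2=1-\frac{\operatorname{Re}q-\frac34|q|^2}{|1-q/2|^2}\le1-\tfrac13\,2^{1-K}.
\]
For $|t|\le2$ we get $|t\,h^d|\le2e^{-23K}<1/(8K)$. So the recursion maps the disc holomorphically into the disc of half its radius. Its iterates from $R=0$ converge, uniformly in $t$, to a fixed point that is analytic in $|t|<2$.

Neither $D_o=(1-q/2)^\Delta(2-t\,h^\Delta)$ nor $1-Q^K$ vanishes there. Hence $\beta$ is analytic in $|t|<2$, and its Taylor series converges at $t=1$ to $\Sigma_{K,d}$.

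By Eqs.~\eqref{eq:log} and \eqref{eq:dbeta} and Lemma \ref{lem:tree}, the functions $\beta(t)-\beta(0)$ and $N^{-1}\log\Xi_g(t)$ have the same coefficients below order $g$. Regular hypergraphs of arbitrarily large girth exist, so every coefficient of $\beta(t)-\beta(0)$ also obeys the bound $2^{-k}$. At $t=1$ the two functions therefore differ by at most $4\cdot2^{-g}$. Since $\beta(0)=N^{-1}\log\langle Z\rangle$, Eq.~\eqref{eq:lll} completes the proof of Theorem \ref{th:K}.

\section{Summary and Discussion}
\label{sec:sum}

For 2-SAT with random signs, the logarithm of the fraction of satisfiable realizations is a sum of local terms on every graph, with a remainder bound that does not depend on the graph. On tree-like graphs these terms add up to the Bethe functional at the largest fixed point of the recursion of \cite{ks1}. The frozen boundary condition thus gives the correct answer even though the graph has no boundary.

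Theorem \ref{th:tree}(c) also explains the two densities, $\alpha=3/2$ and $\alpha=1$, that were associated in \cite{ks1} with the transition at $d=2$. Percolation with parameter $1/2$ is critical at $d=2$ on the regular tree, which corresponds to $\alpha=3/2$. On the Poisson tree of mean degree $2\alpha$ it is critical at $\alpha=1$. Both values are instances of one criterion, which holds for deterministic graphs as well. We stress that $\varphi=0$ means $P=e^{-o(N)}$, and does not imply $P\to1$.

For $K\ge3$ we have proved the prediction only at degrees of at least $70K2^K$, without trying to optimize the constant. The argument does not reach the satisfiability threshold, and we do not know whether all regular hypergraphs of large girth have the same rate there. For $K=2$ it would be interesting to know whether the tree is extremal, that is, whether $P(G)\le e^{N\Sigma_{2,d}}$ for every $(d+1)$-regular graph.

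\end{document}
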